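\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newenvironment{Assum}[1]{\renewcommand{\theAssumption}{#1}\begin{Assumption}}{\end{Assumption}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\bpi{\bm{\pi}}
\def\hpi{\hat{\bm{\pi}}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\begin{center}
{\huge\textsc{On the Optimal Bias of Simulation-based\\ Estimators in High Dimensions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\footnotesize
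\textsc{Abstract:} Simulation is a common way to correct an auxiliary estimator that is easy to compute but biased or inconsistent. Guerrier, Karemera, Orso and Victoria-Feser (2018) state that the Iterative Bootstrap (IB) removes this bias entirely in finite samples. We show that this statement fails, and we determine what can be achieved in its place. In analytic models with $n$ observations and $p$ parameters, the smallest worst-case bias attainable from $N$ simulated samples is
\[
\exp\Big\{-\Theta\Big(\log N\,\sqrt{n/(p+\log N)}\Big)\Big\},
\]
provided that $p\ge2$, $N\ge n^{12}$ and $p+\log^2N\le cn$. This rate is attained by an extrapolated version of the IB which uses neither likelihoods nor derivatives. The auxiliary estimator may be discontinuous, may have a nonlinear asymptotic bias and need not be asymptotically normal. With polynomially many simulations and any $p=o(n)$, the new estimator is consistent, is asymptotically normal and has a bias smaller than every power of $n$. For such auxiliary estimators, earlier bias bounds were of order $1/n$ or larger, and the normality result of Zhang et al.\ (2022) required $p^4=o(n)$. The matching lower bound holds for all simulation-based estimators with bounded risk, including those that reuse their seeds.
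\end{quote}

\section{Introduction}

When the number of parameters $p$ grows with the sample size $n$, the bias of an estimator can exceed its standard error. In complex models one may also have to start from an inconsistent estimator, because nothing better can be computed. Analytical corrections such as that of \citet{Firth} require a tractable likelihood. Indirect inference \citep{GMR} and the Iterative Bootstrap (IB) of \citet{Kuk} require only the ability to simulate; see \citet{G19} for the relation between the two. It is natural to ask how much of the bias can be removed in this way.

\citet{G18} study the limit of the IB, the Just identified Indirect inference Estimator (JIE), with $p$ increasing. Their Theorem 1 states that it is exactly unbiased for large finite $n$ if the asymptotic bias of the auxiliary estimator is affine, and they conjecture that this restriction can be relaxed (see also \citealp{G20a}). Their Theorems 2 and 3 state consistency and asymptotic normality. The last result assumes that the auxiliary estimator is approximately Gaussian and differentiable in the parameter for each seed. Theorem 1 is not correct as stated (see Remark \ref{rem:counter}), and later work claims exact unbiasedness only when the whole bias function is affine, a case that goes back to \citet{MS}. For a nonlinear asymptotic bias and the usual rates of the auxiliary estimator, \citet{G20b} obtain a bias of order $p^{1/2}/n$ under entrywise conditions on second derivatives. \citet{Z22} obtain the order $p^2/n$, and asymptotic normality if $p^4/n\to0$.

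Corrections of higher order have been developed for smooth functionals. \citet{K22} shows that bootstrap chains reduce the bias to the order $(p/n)^{s/2}$ for a fixed smoothness $s$, up to the error of a Gaussian approximation of a consistent base estimator. \citet{KL} and \citet{CK} estimate the terms of a Taylor expansion without bias, and the latter reach asymptotic normality for analytic functionals of a mean if $p\log^2n=o(n)$. These expansions use a known functional and its derivatives. In indirect inference the functional is the inverse of the binding function. It is unknown, and it is seen only through noisy simulations at real parameter values.

In this paper we determine the price of this restriction. With $N$ the number of simulated samples, let
\begin{equation}\label{eq:kappa}
L\equiv\log N,\qquad \kappa\equiv L\sqrt{\frac{n}{p+L}}.
\end{equation}
We construct an estimator, the Extrapolated Iterative Bootstrap (EIB), whose bias is at most $e^{-c\kappa}$. We also prove that no simulation-based estimator with bounded risk can guarantee less than $e^{-C\kappa}$. In the high dimensional regime $p\ge\log N$ the optimal bias is therefore $N^{-\Theta(\sqrt{n/p})}$. The EIB is consistent and asymptotically normal for $p=o(n)$. Its smoothness condition is placed on the model, where it can be checked, and no expansion of the bias of the auxiliary estimator is assumed.

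The construction combines several devices, for which we claim no novelty individually. They are the projection of \citet{Hajek}, stochastic approximation \citep{RM}, the median selection rule of \citet{NY}, complex perturbations in the spirit of \citet{Stef}, Poissonization as in \citet{BPRF}, and Chebyshev extrapolation from noisy values \citep{DT}. We debias stochastic approximation by the multilevel method of \citet{BG}, in the form given by \citet{Asi}. The lower bound uses Hermite expansions, as \citet{CL} do, and a change-of-measure inequality of the kind studied by \citet{DSH}.

Section \ref{sec:setting} describes the setting. Section \ref{sec:prop} constructs the EIB and derives its properties, and the main theorems are collected in Section \ref{sec:main}. Section \ref{sec:app} treats latent variable models and Section \ref{sec:conc} concludes. The proofs are in the appendices.

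\section{General setting}\label{sec:setting}

We observe $X_1,\dots,X_n$, independent with law $F_{\theta_0}$, where $\theta_0\in\Theta\subset\R^p$. The law $F_\theta$ is that of $x(\theta,w)$, where $x$ is a measurable map and $w\sim G$. A \emph{seed} is a vector $\omega=(w_1,\dots,w_n)\sim G^{\otimes n}$. For $m\le n$ it produces the sample $\mathbf X(\theta,m,\omega)\equiv(x(\theta,w_i))_{i\le m}$. An auxiliary estimator $\hpi$ is a measurable map from samples to $\R^p$, and $\hpi(\theta,m,\omega)$ is its value on $\mathbf X(\theta,m,\omega)$. We write
\[
\hpi(\theta,m,\omega)=\bpi(\theta,m)+\mathbf v(\theta,m,\omega),\qquad \Sigma(\theta,m)\equiv m\var\mathbf v(\theta,m,\omega),
\]
where $\bpi(\theta,m)\equiv\E\,\hpi(\theta,m,\omega)$ is the binding function. The Euclidean norm on $\R^p$ or $\C^p$ is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|\cdot\|_q$ is an $L^q$ norm.

The JIE $\hat\theta$ solves $\hpi(X_1,\dots,X_n)=H^{-1}\sum_{h\le H}\hpi(\theta,n,\omega_h)$. The IB computes it by repeatedly adding the difference of the two sides to the current value of $\theta$.

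\begin{Remark}\label{rem:counter}
Let $p=1$, $\Theta=[1/2,2]$, $\theta_0=1$ and $x(\theta,w)=\theta w$ with $w$ uniform on $[2/3,4/3]$. Let $\hpi$ be the sample mean, so that the bias function vanishes. The JIE equation has the single solution $\hat\theta=\bar X/\bar w\in\Theta$, where $\bar w$ is the mean of the $nH$ simulated variables. The IB converges to it because $|1-\bar w|\le1/3$. All the assumptions of Theorem 1 of \citet{G18} hold, and yet Jensen's inequality gives $\E\hat\theta=\E[1/\bar w]>\theta_0$ for all $n$ and $H$. The proof of that theorem treats $\mathbf v(\hat\theta,n,\omega_h)$ as centred, although $\hat\theta$ depends on $\omega_h$.
\end{Remark}

To see what other methods can do, we need a class that contains them.

\begin{Definition}\label{def:sb}
A simulation-based estimator with budget $N$ is a measurable function of the observed sample, of an external random variable with known law, and of independent seeds $\omega_1,\dots,\omega_\nu$. Here $\nu$ is a stopping time with $\E[\nu\mid X_1,\dots,X_n]\le N$. The function and the stopping rule may depend on $\Theta$, $x$ and $\hpi$, but not on $G$.
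\end{Definition}

Such an estimator may inspect its seeds and reuse each of them at any number of parameter values. The only restriction is that integrals with respect to $G$ must be learned by simulation. The JIE, bootstrap chains computed by Monte Carlo and estimators trained on simulated data all belong to this class.

\section{Properties of Simulation-based Estimators}\label{sec:prop}

\subsection{Assumption Framework}

Fix $K\ge4$. The letters $c$ and $C$ denote positive constants that depend only on $K$. Assumptions A to D concern the parameter space, the model, the random part of $\hpi$ and its bias, in that order.

\begin{Assum}{A}\label{A}
The set $\Theta$ is compact and convex, has diameter at most $n$, and contains the ball of radius $1/K$ around $\theta_0$.
\end{Assum}

\begin{Assum}{B}\label{B}
For each $t\in\Theta$ there is a holomorphic map $\ell_t$ from $\{z\in\C^p:|z-t|<1/K\}$ to $L^4(F_t)$ with $\ell_t(\theta)=dF_\theta/dF_t$ for all $\theta\in\Theta$ in this ball. Moreover, $\|\ell_t(z)\|_q\le K$ whenever $q\ge4$ and $|z-t|<4/(Kq)$.
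\end{Assum}

Assumption \ref{B} is a dimension-free form of analyticity, and Section \ref{sec:app} verifies it for a class of models. It does not involve $\hpi$, and it allows $x(\theta,w)$ to be discontinuous in $\theta$. The estimator never evaluates $\ell_t$.

\begin{Assum}{C$_1$}\label{C1}
For all $\theta\in\Theta$ and $Kp\le m\le n$ we have $\|\Sigma(\theta,m)\|\le K$.
\end{Assum}

This variance bound suffices if $p$ is smaller than $n$ by a logarithmic factor. To remove that factor we use the H\'ajek projection
\[
\psi^\circ_\theta(x)\equiv\sum_{i=1}^n\big\{\E_\theta[\hpi(X_1,\dots,X_n)\mid X_i=x]-\bpi(\theta,n)\big\}.
\]

\begin{Assum}{C$_2$}\label{C2}
Assumption \ref{C1} holds. In addition, for the same $\theta$ and $m$, all $1\le s\le m/K$ and all unit $u\in\R^p$,
\[
\Pr\Big(|\mathbf v(\theta,m,\omega)|>K\sqrt{(p+s)/m}\Big)\le e^{-s},\qquad \|u^T\psi^\circ_\theta\|_{L^4(F_\theta)}\le K.
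\]
\end{Assum}

\begin{Assum}{D}\label{D}
For all $\theta,\theta'\in\Theta$ and $Kp\le m\le n$,
\[
(\theta-\theta')^T\{\bpi(\theta,m)-\bpi(\theta',m)\}\ge|\theta-\theta'|^2/K.
\]
\end{Assum}

Assumption \ref{D} is an identifiability condition. It holds whenever the bias $\bpi(\theta,m)-\theta$ is a contraction with constant $1-1/K$. The bias need not be affine, and it need not vanish as $m$ grows.

Set $\delta\equiv pL^6/n$ when working under Assumption \ref{C1}, and $\delta\equiv(p+L^2)/n$ when working under Assumption \ref{C2}. Until Theorem \ref{thm:lower} we suppose that
\begin{equation}\label{eq:standing}
\text{Assumptions \ref{A}, \ref{B}, \ref{D} and one of \ref{C1}, \ref{C2} hold},\qquad N\ge n^{12},\qquad \delta\le\delta_0.
\end{equation}
The tuning parameters are
\[
\eta\equiv\delta^{1/8},\quad n_0\equiv\lceil\eta^2n\rceil,\quad \lambda\equiv n-2n_0,\quad \tau\equiv\sqrt p/\eta^2,\quad J\equiv\lceil\kappa\rceil,\quad k\equiv\lceil c_0\kappa\rceil,\quad H\equiv\lfloor N/n^4\rfloor-2.
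\]
The constants $r$ and $R$ of Proposition \ref{prop:lin}, then $c_0$, and finally $\delta_0$ are chosen small in terms of $K$ only. Both definitions of $\delta$ give $p+L^2\le\delta n$, and hence
\begin{equation}\label{eq:rel}
\tau^2\le\eta^4n,\qquad \kappa\tau\le\eta^2n,\qquad L/\eta^4\le\kappa\le\eta^4n,\qquad \kappa\sqrt{p/n}\le L,\qquad \kappa^2/n\le L.
\end{equation}

\subsection{Convergence of the Damped Iterative Bootstrap}

Let $S\subset\Theta$ be closed and convex, let $y\in\R^p$ be a target, and let $\hat f(\theta)$ be a statistic simulated at $\theta$ with mean $f(\theta)$. The \emph{damped IB} starts at some $\theta^{(1)}\in S$ and, with fresh seeds at every step, sets
\begin{equation}\label{eq:IB}
\theta^{(l+1)}\equiv\Proj_S\Big[\theta^{(l)}+\frac{4K}{l+1}\big\{y-\hat f(\theta^{(l)})\big\}\Big].
\end{equation}

\begin{Lemma}\label{lem:IB}
Suppose that $(\theta-\theta')^T\{f(\theta)-f(\theta')\}\ge|\theta-\theta'|^2/(2K)$ and $\E|\hat f(\theta)-y|^2\le\Gamma^2$ on $S$. Then, for all $\theta^*\in S$ and $l\ge2$,
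\[
\E|\theta^{(l)}-\theta^*|^2\le4K^2|y-f(\theta^*)|^2+16K^2\Gamma^2/l.
\]
\end{Lemma}

\noindent\textbf{Step 1 (pilot).} Under Assumption \ref{C1}, form $J$ disjoint blocks of size $m=\lfloor n_0/J\rfloor$ from the first $n_0$ observations. Under Assumption \ref{C2}, let each of the $J$ blocks consist of all these $m=n_0$ observations. For block $b$, run \eqref{eq:IB} from a fixed point of $S=\Theta$, with $\hat f(\theta)=\hpi(\theta,m,\omega)$ and with $y$ the value of $\hpi$ on the block. Put $t_b\equiv\theta^{(n^3)}$. The pilot $t$ is a point $t_b$ that minimizes the radius of the smallest closed ball around it containing more than half of $t_1,\dots,t_J$.

\begin{Lemma}\label{lem:pilot}
The Jacobian $B(\theta)$ of $\bpi(\cdot,n)$ exists on $\Theta$, with $\|B(\theta)\|\le C$ and $u^TB(\theta)u\ge1/K$ for unit $u$. Let $\mathcal E$ be the event $\{|t-\theta_0|\le C\eta/L\}$ under Assumption \ref{C1} and $\{|t-\theta_0|\le C\eta\}$ under Assumption \ref{C2}. For a suitable $C$ we have $\Pr(\mathcal E^c)\le2e^{-\kappa/8}$.
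\end{Lemma}

\subsection{Linearization of the Auxiliary Estimator}

Under our assumptions the binding function may oscillate on the scale $n^{-1/2}$, as it does for a rounded sample mean. Its higher derivatives are then too large for extrapolation. We therefore replace $\hpi$ by a function of one observation, whose mean inherits the regularity of the model.

\medskip
\noindent\textbf{Step 2 (hybrid samples).} Given an observation $x$, draw $n^3$ fresh samples $\mathbf X_h=\mathbf X(t,n,\omega_h)$. Let $\mathbf X_h^{i\leftarrow x}$ be $\mathbf X_h$ with its $i$-th entry replaced by $x$, and define
\[
\bar\psi(x)\equiv\frac1{n^3}\sum_{h=1}^{n^3}\sum_{i=1}^n\big\{\hpi(\mathbf X_h^{i\leftarrow x})-\hpi(\mathbf X_h)\big\},\qquad \psi(x)\equiv\bar\psi(x)\min\{1,\tau/|\bar\psi(x)|\}.
\]

With $t$ held fixed, let $\E_\theta$ average over $x\sim F_\theta$ and over these seeds. Put
\[
f(\theta)\equiv\E_\theta\psi,\qquad \Omega(\theta)\equiv\E_\theta\psi\psi^T,\qquad V\equiv B(t)^{-1}\Omega(t)B(t)^{-T},\qquad \Xi(\theta)\equiv B(\theta)^{-1}\Sigma(\theta,n)B(\theta)^{-T}.
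\]
The matrix $\Xi$ is the classical asymptotic covariance of the JIE with infinitely many simulations.

\begin{Proposition}\label{prop:lin}
We have $cI\preceq V\preceq\Xi(t)+Cn^{-2}I$. Moreover, there are constants $r\le1/(2K)$ and $R=r/(32K)$ such that the following holds on $\mathcal E$.
\begin{enumerate}
\item $\|\Omega(t)\|\le C$ and $\|\Omega(\theta_0)-\Omega(t)\|\le C\eta$.
\item The function $f$ satisfies the monotonicity condition of Lemma \ref{lem:IB} on $S_t\equiv\{\theta\in\Theta:|\theta-t|\le r\}$.
\item There is a holomorphic map $g$ on $\{z\in\C^p:|z|<8R\}$ with $|g-t|\le r$, such that $g(y)\in S_t$ and $f(g(y))=y$ for real $y$.
\item The point $\mu\equiv f(\theta_0)$ satisfies $|\mu|\le C\eta$, $g(\mu)=\theta_0$ and $\|g'(\mu)-B(t)^{-1}\|\le C\eta$.
\end{enumerate}
\end{Proposition}

\subsection{Bias Correction Properties of the EIB}

It remains to estimate $g(\mu)$. For real $y$, consider \eqref{eq:IB} with $S=S_t$, $\theta^{(1)}=t$ and $\hat f(\theta)=\psi(x(\theta,w))$. Draw $\Lambda$ with $\Pr(\Lambda=l)=2^{-l}$ for $l\ge1$, and set
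\begin{equation}\label{eq:ghat}
\hat g(y)\equiv t+\mathbf 1\{\Lambda\le8k\}\,2^\Lambda\big(\theta^{(2^\Lambda)}-\theta^{(2^{\Lambda-1})}\big).
\end{equation}
No simulation is run if $\Lambda>8k$. Let $\chi(z)\equiv\chi_0(|z|^2/R^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Products with $\chi$ are taken to be zero where $\chi=0$. With $T_l$ the Chebyshev polynomials, let
\[
W(\alpha,\vartheta)\equiv1+2\sum_{l=1}^k\re T_l(\ii\alpha)\cos(l\vartheta).
\]

\noindent\textbf{Step 3 (extrapolation).} Draw $M\sim\text{Poisson}(\lambda)$. If $M>n-n_0$, return $\tilde\theta\equiv t$. Otherwise compute $Y_i\equiv\psi(X_{n_0+i})$ for $i\le M$. One replicate $U$ is generated as follows. Draw independent $\zeta_i=2e^{\ii\phi_i}$, where $\phi_i$ has density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi]$, and draw $\vartheta$ uniformly on $[0,\pi]$. Put $Z\equiv\lambda^{-1}\sum_{i\le M}\zeta_iY_i$, and write $\im Z=\alpha R\mathbf e$ with $\alpha\ge0$ and $|\mathbf e|=1$. Then
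\[
U\equiv\chi(Z)\,W(\alpha,\vartheta)\,\big\{\hat g(\re Z+R\mathbf e\cos\vartheta)-t\big\}.
\]
With $U_1,\dots,U_H$ independent replicates given $t$ and $\mathcal Y\equiv(M,Y_1,\dots,Y_M)$, the EIB is
\begin{equation}\label{eq:EIB}
\tilde\theta\equiv t+\frac1H\sum_{h=1}^HU_h.
\end{equation}

For the analysis we extend the observations to an infinite sequence, and we let $\check\theta$ be given by \eqref{eq:EIB} whatever the value of $M$. Lemma \ref{lem:rep} and Propositions \ref{prop:bias} and \ref{prop:exp} concern this version. Their expectations are conditional on $t$, on the event $\mathcal E$.

\begin{Lemma}\label{lem:rep}
For every polynomial $Q$ on $\C^p$ we have $\E Q(Z)=Q(\mu)$. Moreover,
\[
\E e^{2k|Z-\mu|/R}\le N^{1/10},\qquad \big|\E[U\mid Z]-\chi(Z)\re\{g(Z)-t\}\big|\le C\tau2^{-k},\qquad \E|U|^2\le Cn^4N^{1/10}.
\]
\end{Lemma}

\begin{Proposition}\label{prop:bias}
We have $|\E\check\theta-\theta_0|\le2^{-k/2}$.
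\end{Proposition}

The origin of \eqref{eq:kappa} is visible here. Extrapolation of degree $k$ leaves an error $e^{-ck}$ but amplifies the simulation noise by $\exp\{C(k\sqrt{p/n}+k^2/n)\}$. The budget can absorb this factor as long as $k\le c\kappa$.

\subsection{Consistency and Asymptotic Normality of the EIB}

Although the correction has a high order, it has no first-order effect on the variance. Let $\bar Y\equiv\lambda^{-1}\sum_{i\le M}Y_i$.

\begin{Proposition}\label{prop:exp}
For every unit $u\in\R^p$,
\[
\E\big\{u^T(\check\theta-\theta_0)-u^Tg'(\mu)(\bar Y-\mu)\big\}^2\le Cp/n^2.
\]
\end{Proposition}

The leading term is a sum of independent terms of size at most $C\tau/n$. This is why no Gaussian approximation of $\hpi$ has to be assumed.

\subsection{Main Results}\label{sec:main}

The first three theorems are the counterparts of Theorems 1 to 3 of \citet{G18}. They hold for finite $n$ and $p$, uniformly over the models and values $\theta_0$ that satisfy the assumptions.

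\begin{Theorem}\label{thm:bias}
Under \eqref{eq:standing}, the EIB is a simulation-based estimator with budget $N$, and
\[
\big|\E\tilde\theta-\theta_0\big|\le\exp\Big(-c\log N\sqrt{\frac{n}{p+\log N}}\Big).
\]
\end{Theorem}

\begin{Theorem}\label{thm:cons}
Under \eqref{eq:standing}, $\E\{u^T(\tilde\theta-\theta_0)\}^2\le C/n$ for every unit $u$. In particular, $\E|\tilde\theta-\theta_0|^2\le Cp/n$.
\end{Theorem}

\begin{Theorem}\label{thm:norm}
Under \eqref{eq:standing}, for every unit $u$,
\[
\sup_{s\in\R}\bigg|\Pr\bigg(\frac{\sqrt n\,u^T(\tilde\theta-\theta_0)}{\sqrt{u^TVu}}\le s\bigg)-\Phi(s)\bigg|\le C\delta^{1/8},
\]
where $\Phi$ is the standard normal distribution function and $cI\preceq V\preceq\Xi(t)+Cn^{-2}I$.
\end{Theorem}

Take $N=n^{12}$. Then $\delta\to0$ means $p=o(n)$ under Assumption \ref{C2}, and $p\log^6n=o(n)$ under the variance bound \ref{C1} alone. In both cases the bias is smaller than every power of $n$, and the EIB is consistent and asymptotically normal. The matrix $V$ depends on the data only through the consistent pilot $t$. If the functions $\Xi$ are equicontinuous at $\theta_0$, the asymptotic variance is thus at most the classical variance $\Xi(\theta_0)$.

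The next theorem shows that the exponent in Theorem \ref{thm:bias} has the right order in each of $n$, $p$ and $N$.

\begin{Theorem}\label{thm:lower}
Let $2\le p\le n$ and $4\le n\le N\le e^n$. There are two models with the same $\Theta$, $x$ and $\hpi$, differing only in $G$, with the following properties. Both satisfy Assumptions \ref{A}, \ref{B}, \ref{C2} and \ref{D} with $K=4$ for all $|\theta_0|\le1$. If $\breve\theta$ is a simulation-based estimator that has budget $N$ and satisfies $\E|\breve\theta-\theta_0|^2\le N$ in both models for all $|\theta_0|\le1$, then in one of the models
\[
\sup_{|\theta_0|\le1}\big|\E\breve\theta-\theta_0\big|\ge\exp\Big(-C\log N\sqrt{\frac{n}{p+\log N}}\Big),
\]
where $C$ is an absolute constant.
\end{Theorem}

Consider all models, auxiliary estimators and values $\theta_0$ that satisfy Assumptions \ref{A}, \ref{B}, \ref{C2} and \ref{D}. Let $\mathcal B(n,p,N)$ be the infimum of the worst-case bias over this class, among simulation-based estimators with budget $N$ and mean squared error at most one. Theorems \ref{thm:bias}, \ref{thm:cons} and \ref{thm:lower} give the following.

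\begin{Corollary}
If $p\ge2$, $N\ge n^{12}$ and $p+\log^2N\le cn$, then $e^{-C\kappa}\le\mathcal B(n,p,N)\le e^{-c\kappa}$.
\end{Corollary}

\section{Bias-Corrected Estimators for Latent Variable Models}\label{sec:app}

We first verify Assumption \ref{B} in two basic cases. In both, $\ell_t(z)$ is holomorphic for each value of the observation, so that a uniform $L^4$ bound makes it holomorphic as a map into $L^4$.

Consider a natural exponential family whose sufficient statistic has covariance at most $K_0I$ on the $1/K_0$-neighbourhood of $\Theta$. Let $\xi$ be $(z-t)^T$ times this statistic, centred under $F_t$. Then $\ell_t(z)=e^\xi/\E_te^\xi$, and $\E_t|e^{\pm\xi}|^q\le\exp(K_0q^2|z-t|^2/2)$ if $q|z-t|\le1/K_0$. Also $|\E_te^\xi-1|\le\|\xi\|_2\|e^{|\re\xi|}\|_2\le1/2$ if $|z-t|$ is small. Hence Assumption \ref{B} holds with $K$ depending only on $K_0$.

Consider next the regression $Y=\mathbf x^T\theta+\varepsilon$, with $\varepsilon\sim\mathcal N(0,1)$ and with independent sub-Gaussian covariates $\mathbf x$ that can be simulated. With $\xi=\mathbf x^T(z-t)$ we have $\ell_t(z)=\exp(\varepsilon\xi-\xi^2/2)$. Therefore $\E_t|\ell_t(z)|^q\le\E\exp(q^2|\xi|^2)\le2$ if $q|z-t|$ is below a constant that does not depend on $p$.

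Assumption \ref{B} is preserved when the observation is passed through a Markov kernel that does not depend on $\theta$. Indeed, $\ell_t(z)$ is then replaced by a conditional expectation, which does not increase any $L^q$ norm. All censored, rounded, misclassified or partly missing versions of the two models above are thus covered. They include tobit and probit regression, and many models with an intractable likelihood.

For a complete example, take the probit model with $\mathbf x\sim\mathcal N(0,I_p)$, responses $Y\in\{0,1\}$ and $\Theta$ the unit ball. Let $\hpi=m^{-1}\sum_i\mathbf x_iY_i$. With $\gamma\equiv\Phi'(0)$, Gaussian integration by parts gives
\[
\bpi(\theta,m)=\gamma\theta/\sqrt{1+|\theta|^2},
\]
so $\hpi$ is inconsistent and its bias is nonlinear. The Jacobian is symmetric with eigenvalues at least $\gamma2^{-3/2}$, which gives Assumption \ref{D}. The summands are sub-Gaussian, which gives Assumption \ref{C2}. Theorems \ref{thm:bias} to \ref{thm:norm} therefore apply for all $p=o(n)$.

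The JIE itself fails in this range. With infinitely many simulations it equals $\hpi/(\gamma^2-|\hpi|^2)^{1/2}$. Let $|\theta_0|=1/2$, $u=2\theta_0$ and $\bpi_0=\bpi(\theta_0,n)$. Since $\var(\mathbf xY)=I/2-\bpi_0\bpi_0^T$,
\[
u^T\hpi=|\bpi_0|+\mathcal O_{\rm p}(n^{-1/2}),\qquad |\hpi|^2=|\bpi_0|^2+p/(2n)+\mathcal O_{\rm p}(n^{-1/2}).
\]
If $\sqrt n\ll p\ll n$, the error $u^T(\hat\theta-\theta_0)$ is thus of exact order $p/n$, while that of the EIB is of order $n^{-1/2}$.

\section{Conclusions}\label{sec:conc}

Simulation cannot guarantee exact unbiasedness together with a bounded risk. In analytic models it can reduce the bias to $e^{-\Theta(\kappa)}$, starting from an auxiliary estimator that may be discontinuous and inconsistent, and this order cannot be improved. The reduction is compatible with asymptotic normality for $p=o(n)$.

These guarantees concern the EIB and not the JIE. They need independent and identically distributed data and Assumption \ref{B}, which \citet{G18} do not impose. In particular, we do not cover fixed designs, or logistic regression with covariates of growing norm. The tuning uses $K$, the budget bounds the expected number of simulations, and the exponent $12$ has not been optimized. The constants in the upper and lower exponents are not matched.

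\appendix
\numberwithin{equation}{section}
\begin{center}\Large\textsc{Appendices}\end{center}

\section{Proof of Lemma \ref{lem:IB}}

Put $a=1/(2K)$, $\rho=|y-f(\theta^*)|$ and $e_l=\E|\theta^{(l)}-\theta^*|^2$. For $\theta\in S$,
\[
2(\theta-\theta^*)^T\{y-f(\theta)\}\le2\rho|\theta-\theta^*|-2a|\theta-\theta^*|^2\le\rho^2/a-a|\theta-\theta^*|^2.
\]
The step size is $2/\{a(l+1)\}$, and the projection does not increase the distance to $\theta^*$. Hence
\[
l(l+1)e_{l+1}\le(l-1)l\,e_l+2l\rho^2/a^2+4\Gamma^2/a^2.
\]
Summing from $1$ to $l-1$ gives $e_l\le\rho^2/a^2+4\Gamma^2/(a^2l)$. \qed

\section{Proof of Lemma \ref{lem:pilot}}

Fix $\theta\in\Theta$. Every ball around $\theta$ meets $\Theta$ in a set with nonempty interior. By the identity theorem, $\E_\theta\ell_\theta(z)=1$ and $\ell_\theta(\bar z)=\overline{\ell_\theta(z)}$. The score $s_\theta\equiv\nabla\ell_\theta(\theta)$ is therefore real and centred, and Cauchy's estimate gives $\|u^Ts_\theta\|_4\le K^2$ for unit $u$.

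The map $z\mapsto\ell_\theta(z)^{\otimes m}$ is holomorphic into $L^2(F_\theta^{\otimes m})$. Thus $z\mapsto\E_\theta[\hpi\,\ell_\theta(z)^{\otimes m}]$ is a local holomorphic extension of $\bpi(\cdot,m)$. Its Jacobian at $\theta$ is
\begin{equation}\label{eq:jac}
\E_\theta\Big[\{\hpi-\bpi(\theta,m)\}\sum_{i\le m}s_\theta(X_i)^T\Big].
\end{equation}
For $Kp\le m\le n$ this matrix has norm at most $K^{5/2}$ by the Cauchy--Schwarz inequality, so $\bpi(\cdot,m)$ is $C$-Lipschitz. Assumption \ref{D} gives $u^TB(\theta)u\ge1/K$ in the interior of $\Theta$, and on all of $\Theta$ by continuity.

Consider now the block size $m$ of Step 1. Under Assumption \ref{C1} we have $m\ge\eta^2n/(4\kappa)$, so that $p/m\le4\eta^{-2}L\sqrt{p/n}=4\eta^2/L^2$. Under Assumption \ref{C2} we have $p/m\le\eta^6$. In both cases $m\ge Kp$. Let $\mathbf v_b$ be the value of $\hpi-\bpi(\theta_0,m)$ on block $b$. Lemma \ref{lem:IB} applies with $\theta^*=\theta_0$ and $\Gamma^2=C(n^2+|\mathbf v_b|^2)$, and gives
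\[
\E\big[|t_b-\theta_0|^2\mid X_1,\dots,X_{n_0}\big]\le C|\mathbf v_b|^2+C/n.
\]

Under Assumption \ref{C1}, the $t_b$ are independent and $\E|\mathbf v_b|^2\le Kp/m$. Each of them is within $\rho=C\eta/L$ of $\theta_0$ with probability at least $3/4$. Under Assumption \ref{C2}, take $s=\kappa\le m/K$. Then the common value $\mathbf v_b$ satisfies $|\mathbf v_b|\le C\eta$ except with probability $e^{-\kappa}$. Given such data, the $t_b$ are independent and each is within $\rho=C\eta$ of $\theta_0$ with probability at least $3/4$.

By Hoeffding's inequality, more than half of the $t_b$ are within $\rho$ of $\theta_0$, except with probability at most $e^{-J/8}+e^{-\kappa}$. In that case the ball selected in Step 1 has radius at most $2\rho$ and contains one of these points. Hence $|t-\theta_0|\le3\rho$. \qed

\section{Proof of Proposition \ref{prop:lin}}

\emph{Moments under $F_t$.} The $n$ terms of $\psi_t^\circ$, evaluated at $X_1,\dots,X_n$ respectively, are orthogonal projections of $\hpi-\bpi(t,n)$ on mutually orthogonal subspaces. The Cauchy--Schwarz and Bessel inequalities give $\E_t\psi_t^\circ\psi_t^{\circ T}\preceq\Sigma(t,n)$. Also $\E_t\psi_t^\circ=0$, and $\E_t\psi_t^\circ s_t^T=B(t)$ by \eqref{eq:jac}.

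Given $x$, the vector $\bar\psi(x)$ is an average of $n^3$ independent terms with mean $\psi_t^\circ(x)$. For $x\sim F_t$, each term has second moment at most $n^2\cdot4K/n$ in every unit direction. Hence
\begin{equation}\label{eq:mom}
\E_t\{u^T(\bar\psi-\psi_t^\circ)\}^2\le4K/n^2,\qquad \Omega(t)\preceq\E_t\bar\psi\bar\psi^T\preceq\Sigma(t,n)+4Kn^{-2}I,
\end{equation}
while $\E_t\bar\psi=0$ and $\E_t\bar\psi s_t^T=B(t)$. Since $\|B(t)^{-1}\|\le K$, this proves the upper bounds on $V$ and $\Omega(t)$.

The event $A=\{|\bar\psi|>\tau\}$ has probability at most $Cp/\tau^2=C\eta^4$, and $|u^T(\bar\psi-\psi)|\le|u^T\bar\psi|\mathbf 1_A$. H\"older's inequality with exponents $2,4,4$ gives
\begin{equation}\label{eq:trunc}
|f(t)|\le C\eta,\qquad \|\E_t\psi s_t^T-B(t)\|\le C\eta.
\end{equation}
Consequently $1/2\le\E_t[u^TB(t)^{-1}\psi\,s_t^Tu]\le K^2\sqrt{u^TVu}$, which proves $V\succeq cI$.

\emph{Part 1.} Let $\varphi=(u^T\psi)^2$ and consider the holomorphic function $z\mapsto\E_t[\varphi\,\ell_t(z)]$. It equals $u^T\Omega(z)u$ at points of $\Theta$. Since $\varphi\le\tau^2\le e^L$, we have $\|\varphi\|_{L/(L-1)}\le e(\E_t\varphi)^{1-1/L}\le C$. By Assumption \ref{B} with $q=L$, the function is bounded by $C$ for $|z-t|<4/(KL)$. Schwarz's lemma then gives
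\[
|u^T\{\Omega(\theta_0)-\Omega(t)\}u|\le CL|\theta_0-t|\le C\eta
\]
under Assumption \ref{C1}.

Under Assumption \ref{C2}, note that the radial truncation is $1$-Lipschitz, so that $|u^T\psi|\le|u^T\psi_t^\circ|+\min(|\bar\psi-\psi_t^\circ|,2\tau)$. By \eqref{eq:mom} the last term has fourth moment at most $16K\tau^2p/n^2\le C$. Thus $\|\varphi\|_2\le C$, and the function is bounded by $C$ for $|z-t|<1/K$. Schwarz's lemma now gives the bound $C|\theta_0-t|\le C\eta$.

\emph{Parts 2 to 4.} The formula $f(z)=\E_t[\psi\,\ell_t(z)]$ extends $f$ holomorphically to $|z-t|<1/K$, with $f'(t)=\E_t\psi s_t^T$. By \eqref{eq:mom}, $|u^*f(z)|\le C$ for all complex unit $u$, and so $|f|\le C$. By Cauchy's estimates, $f'$ is bounded by $C$ and is $C$-Lipschitz on $|z-t|\le1/(2K)$. In view of \eqref{eq:trunc} and Lemma \ref{lem:pilot}, we can choose $r\le1/(2K)$ such that $\re u^*f'(z)u\ge1/(2K)$ for complex unit $u$ and $|z-t|\le r$. Integration along segments gives
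\[
\re\,(z-z')^*\{f(z)-f(z')\}\ge|z-z'|^2/(2K)
\]
on this ball, which proves part 2.

It follows that $f$ is injective on the ball, with invertible derivative. It maps the boundary sphere outside the open ball of radius $r/(2K)$ around $f(t)$. By connectedness its image contains the latter ball, and hence contains $\{|z|<8R\}$ by \eqref{eq:trunc}. Let $g$ be the inverse on this set. As $f$ commutes with conjugation, $g$ is real at real points. On $\mathcal E$ the real ball of radius $r$ around $t$ lies in $\Theta$ and contains $\theta_0$. This proves part 3 and $g(\mu)=\theta_0$. Finally, \eqref{eq:trunc} and $|\theta_0-t|\le C\eta$ give $|\mu|\le C\eta$ and $\|f'(\theta_0)-B(t)\|\le C\eta$. Part 4 follows from $g'(\mu)=f'(\theta_0)^{-1}$. \qed

\section{Proof of Lemma \ref{lem:rep}}

The vector $Z$ is compound Poisson with intensity $\lambda$ and jump $\xi=\zeta Y/\lambda$, where $Y$ is distributed as $\psi(x)$ with $x\sim F_{\theta_0}$. Since $\E\zeta=1$ and $\E\zeta^l=0$ for $l\ge2$, we have for all $v\in\C^p$
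\[
\E e^{v^TZ}=\exp\big\{\lambda\E(e^{v^T\xi}-1)\big\}=e^{v^T\mu}.
\]
Differentiation at $v=0$ proves the first claim.

\emph{Exponential moment.} Identify $\C^p$ with $\R^d$, where $d=2p$. By Proposition \ref{prop:lin},
\begin{equation}\label{eq:jump}
|\xi|\le2\tau/\lambda,\qquad \lambda\E\xi\xi^T\preceq\sigma^2I_d\quad\text{with }\sigma^2=C/n.
\end{equation}
Put $a=2k/R$. For small $\delta_0$ we have $k\le2c_0\kappa$, and $a|\xi|\le1$ by \eqref{eq:rel}. Let $\rho(z)=(\sigma^2d+|z|^2)^{1/2}$. This function is convex and $1$-Lipschitz, and its Hessian is at most $I/(\sigma\sqrt d)$. Hence
\[
\rho(z+\xi)-\rho(z)=\nabla\rho(z)^T\xi+\Delta,\qquad 0\le\Delta\le\min\big\{2|\xi|,\ |\xi|^2/(2\sigma\sqrt d)\big\}.
\]
Let $F=e^{a\rho}$. Using $e^s\le1+s+s^2$ for $|s|\le1$ and $a\Delta\le2$, we obtain
\[
\lambda\E\big[F(z+\xi)-F(z)-\nabla F(z)^T\xi\big]\le F(z)\,\lambda\E\big[5a\Delta+2a^2(\nabla\rho(z)^T\xi)^2\big]\le F(z)\big(3a\sigma\sqrt d+2a^2\sigma^2\big).
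\]
The left side is the generator, applied to $F$, of the centred compound Poisson process whose value at time one is $Z-\mu$. This process has all exponential moments. Dynkin's formula, Gronwall's lemma and \eqref{eq:rel} give
\[
\E e^{a|Z-\mu|}\le\exp\big(4a\sigma\sqrt d+2a^2\sigma^2\big)\le e^{C_1c_0L},
\]
where $C_1$ does not depend on $c_0\le1$. We fix $c_0=\min\{1/(10C_1),1/1000\}$, and the second claim follows.

\emph{Inversion.} Let $y$ be real with $|y|\le3R$. Lemma \ref{lem:IB} with $\theta^*=g(y)$ and $\Gamma=\tau+1$ gives $\E|\theta^{(l)}-g(y)|^2\le C\tau^2/l$, a bound which is trivial for $l=1$. The expectation of \eqref{eq:ghat} telescopes to $\E\theta^{(2^{8k})}$. Hence
\begin{equation}\label{eq:inv}
|\E\hat g(y)-g(y)|\le C\tau16^{-k},\qquad \E|\hat g(y)-t|^2\le\sum_{l\le8k}2^l\,C\tau^22^{-l}\le C\tau^2k.
\end{equation}

\emph{Extrapolation.} We may suppose that $|Z|\le2R$, so that $\alpha\le2$. The function $\gamma(s)=g(\re Z+sR\mathbf e)-t$ is holomorphic and bounded by one for $|s|<6$. It is real for real $s$, and $\gamma(\ii\alpha)=g(Z)-t$.

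A function that is holomorphic and bounded by one inside the Bernstein ellipse of parameter $\varrho$ has Chebyshev coefficients $|\gamma_l|\le2\varrho^{-l}$ \citep[Theorem 8.1]{Tref}, and so its Chebyshev series converges inside that ellipse. We apply this with $\varrho=10$ to each real unit projection of $\gamma$. The coefficients are $\gamma_0=\E\gamma(\cos\vartheta)$ and $\gamma_l=2\E[\gamma(\cos\vartheta)\cos(l\vartheta)]$. Moreover,
\[
|T_l(\ii\alpha)|\le\big(\alpha+\sqrt{1+\alpha^2}\big)^l\le\min(5^l,e^{l\alpha}).
\]
Averaging over $\vartheta$ only, we deduce that
\begin{equation}\label{eq:W}
\big|\E[W(\alpha,\vartheta)\gamma(\cos\vartheta)]-\re\gamma(\ii\alpha)\big|\le2\sum_{l>k}2^{-l},\qquad |W|\le(2k+1)\min(5^k,e^{k\alpha}).
\end{equation}
Together with \eqref{eq:inv}, this bounds the conditional bias of $U$ by $2^{1-k}+C\tau(2k+1)(5/16)^k\le C\tau2^{-k}$. Since $\mu$ is real, $\alpha\le|Z-\mu|/R$. Therefore $\E|U|^2\le C\tau^2k^3\,\E e^{2k|Z-\mu|/R}\le Cn^4N^{1/10}$. \qed

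\section{Proof of Proposition \ref{prop:bias}}

Let $Q$ be the Taylor polynomial of $g-t$ of degree $k$ at $0$. By Cauchy's estimate, the homogeneous term of degree $l$ of $g-t$ is bounded by $(|z|/8R)^l$. Thus $|g-t-Q|\le8^{-k}$ on $|z|\le R$. This ball contains $\mu$, and $\chi=1$ on it. For $|z|>R$,
\[
|\chi(z)\{g(z)-t\}-Q(z)|\le(k+2)e^{k|z|/(8R)}\le(k+2)e^{-15k/8}e^{2k|\mu|/R}e^{2k|z-\mu|/R}.
\]
We have $\E Q(Z)=Q(\mu)$, $g(\mu)=\theta_0$ and $2|\mu|/R\le1/2$. The exponential moment in Lemma \ref{lem:rep} therefore gives
\begin{equation}\label{eq:ideal}
\big|\E[\chi(Z)\re\{g(Z)-t\}]-(\theta_0-t)\big|\le CN^{1/10}2^{-k}.
\end{equation}
Since $\E\check\theta=t+\E U$, the same lemma bounds the bias by $C(\tau+N^{1/10})2^{-k}$. As $k\ge c_0L/\eta^4$, for small $\delta_0$ we have
\begin{equation}\label{eq:small}
C(\tau+N^{1/10})2^{-k}\le2^{-k/2}\le1/n,
\end{equation}
which completes the proof. \qed

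\section{Proof of Proposition \ref{prop:exp}}

On $\C^p=\R^{2p}$ define
\[
\Psi(z)=\chi(z)\re u^T\{g(z)-t\}-u^T(\theta_0-t)-u^Tg'(\mu)\re(z-\mu).
\]
By Cauchy's estimates on $|z|\le2R$, the Hessian of $\Psi$ has operator norm at most $C$ everywhere. Since $\chi=1$ near $\mu$ and $g'(\mu)$ is real, $\nabla\Psi(\mu)=0$. Hence $|\nabla\Psi(z)|\le C|z-\mu|$.

We have $\E[\re Z\mid\mathcal Y]=\bar Y$, and $U$ depends on $\mathcal Y$ only through $Z$. The quantity to be bounded is therefore the sum of three terms:
\[
\E[\Psi(Z)\mid\mathcal Y],\qquad u^T\E\big[U-\chi(Z)\re\{g(Z)-t\}\mid\mathcal Y\big],\qquad \frac1H\sum_hu^T\big(U_h-\E[U\mid\mathcal Y]\big).
\]
The second is at most $1/n$ in absolute value by Lemma \ref{lem:rep} and \eqref{eq:small}. The third has second moment at most $\E|U|^2/H\le Cn^8N^{-9/10}\le Cn^{-2}$. The first has mean at most $1/n$ in absolute value by \eqref{eq:ideal}, and variance at most $\var\Psi(Z)$.

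The Poincar\'e inequality for Poisson processes \citep[Theorem 18.7]{LP} states here that $\var\Psi(Z)\le\lambda\E\{\Psi(Z+\xi)-\Psi(Z)\}^2$, where the jump $\xi$ is independent of $Z$. By \eqref{eq:jump}, $\E|Z-\mu|^2=\lambda\E|\xi|^2\le Cp/n$. Taylor's formula and \eqref{eq:jump} then give
\[
\var\Psi(Z)\le2\sigma^2\E|\nabla\Psi(Z)|^2+C\lambda\E|\xi|^4\le\frac{Cp}{n^2}+\frac{C\tau^2p}{n^3}\le\frac{Cp}{n^2},
\]
which completes the proof. \qed

\section{Proof of Theorems \ref{thm:bias}, \ref{thm:cons} and \ref{thm:norm}}

\emph{Budget.} The pilot uses at most $Jn^3\le n^4$ seeds, and the $Y_i$ use at most $n^4$. One evaluation of \eqref{eq:ghat} takes at most $8k$ steps on average, each with $n^3+1$ seeds, and $8k(n^3+1)\le n^4$. Whatever the data, the expected total is at most $(H+2)n^4\le N$.

\emph{Exceptional events.} The Poisson tail bound gives
\[
\Pr(M>\lambda+n_0)\le\exp\{-n_0^2/(2n)\}\le e^{-\kappa/2}.
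\]
Thus, outside an event of probability at most $3e^{-\kappa/8}$, the event $\mathcal E$ holds and $\tilde\theta=\check\theta$. For any pilot, \eqref{eq:ghat} and \eqref{eq:W} give $|U|\le(2k+1)5^k2^{8k}\le e^{9k}$. Both $\tilde\theta$ and $\check\theta$ are therefore always within $n+e^{9k}\le e^{\kappa/40}$ of $\theta_0$. Consequently
\begin{equation}\label{eq:exc}
\E\big|(\tilde\theta-\theta_0)-(\check\theta-\theta_0)\mathbf 1_{\mathcal E}\big|^2\le Ce^{-\kappa/20}.
\end{equation}

\emph{Bias and risk.} Theorem \ref{thm:bias} follows from \eqref{eq:exc} and Proposition \ref{prop:bias}. On $\mathcal E$ and given $t$, the variable $u^Tg'(\mu)(\bar Y-\mu)$ is centred compound Poisson with variance $s^2/\lambda$. By Proposition \ref{prop:lin},
\[
s^2=u^Tg'(\mu)\Omega(\theta_0)g'(\mu)^Tu=u^TVu+\mathcal O(\eta),\qquad c\le s^2\le C.
\]
Together with Proposition \ref{prop:exp}, \eqref{eq:exc} and $e^{-\kappa/20}\le1/n$, this proves Theorem \ref{thm:cons}.

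\emph{Normality.} The jumps of this compound Poisson variable are at most $C\tau/\lambda$. Write it as a sum of $l$ independent and identically distributed pieces, apply the Berry--Esseen theorem and let $l\to\infty$. After standardization, its Kolmogorov distance to $\Phi$ is at most $C\tau/\sqrt n\le C\eta^2$. The remainder in Proposition \ref{prop:exp} exceeds $\eta/\sqrt n$ with probability at most $Cp/(n\eta^2)\le C\eta$. Replacing $s^2/\lambda$ by $u^TVu/n$ changes the scale by a factor $1+\mathcal O(\eta)$, and hence the distance by $\mathcal O(\eta)$. Averaging over $t$ and adding $3e^{-\kappa/8}\le C\eta$ proves Theorem \ref{thm:norm}. \qed

\section{Proof of Theorem \ref{thm:lower}}

All constants in this proof are absolute. Let $j=\lceil L\rceil$, so that $2\le j\le n$ and $p\le N\le e^j$. Let $a\le1/32$ be a small constant, fixed at the end, and put
\[
b=\sqrt{\frac{n}{a(p+j)}}\ge4,\qquad \varepsilon=a^je^{-4jb}.
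\]

\emph{A flat harmonic polynomial.} There is a real homogeneous harmonic polynomial $P$ of degree $j$ with $\max|P|=1$ on the unit sphere and with mean square at least $c/(pj)$ there. To see this, let $P_1,\dots,P_D$ be an orthonormal basis of the spherical harmonics of degree $j$ for the uniform probability measure. Rotation invariance gives $\sum_lP_l^2=D$ on the sphere. With independent random signs, $D^{-1/2}\sum_l\pm P_l$ has mean square one, and at each point it exceeds $s$ in absolute value with probability at most $2e^{-s^2/2}$. Take a geodesic $1/(2j)$-net with at most $(Cj)^p$ points. Some choice of signs has maximum at most $C\sqrt{pj}$ on the net. By Bernstein's inequality for trigonometric polynomials, applied on great circles, its maximum on the sphere is at most twice as large. It remains to rescale.

\emph{The perturbation.} Define the entire function
\[
h(z)=P(z)\bigg(\frac{\sin(b\sqrt{z^Tz})}{\sqrt{z^Tz}}\bigg)^j.
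\]
For real $\theta\neq0$ it equals $P(\theta/|\theta|)\sin^j(b|\theta|)$, so $|h|\le1$ on $\R^p$. The trigonometric polynomial $\phi\mapsto P(\re z\cos\phi+\im z\sin\phi)$ is bounded by $|z|^j$, and its coefficient of $e^{-\ii j\phi}$ is $2^{-j}P(z)$. Hence $|P(z)|\le(2|z|)^j$ and $|h(z)|\le(2\sinh b|z|)^j\le e^{jb|z|}$. Cauchy's estimate gives
\begin{equation}\label{eq:lip}
\varepsilon|\nabla h(z)|\le a^j\le1/2\qquad\text{for }|z|\le3.
\end{equation}

\emph{The two models.} Let $\Theta$ be the ball of radius $2$ and $\hpi$ the sample mean. For $w=(w_0,\dots,w_p)$ let
\[
x(\theta,w)=\theta+\Big(\tfrac12h(\theta)w_0+\sqrt{1-h(\theta)^2/4}\;w_1,\ w_2,\dots,w_p\Big)^T.
\]
For $\iota\in\{0,1\}$, let the coordinates of $w$ under $G_\iota$ be independent and normal with variance one, all centred except that $\E w_0=2\iota\varepsilon$. Then $F_\theta=\mathcal N(\bpi_\iota(\theta),I)$, where $\bpi_\iota(\theta)=\theta+\iota\varepsilon h(\theta)\mathbf e_1$ and $\mathbf e_1$ is the first basis vector.

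Assumptions \ref{A} and \ref{C2} with $K=4$ follow from $n\ge4$ and Gaussian concentration, and Assumption \ref{D} follows from \eqref{eq:lip}. For Assumption \ref{B}, let $\Delta=\bpi_\iota(z)-\bpi_\iota(t)$, so that $|\Delta|\le2|z-t|$. Then $\ell_t(z)=\exp\{\Delta^T(X-\bpi_\iota(t))-\Delta^T\Delta/2\}$, and $\|\ell_t(z)\|_q\le e^{q|\Delta|^2}\le e$ if $q\ge4$ and $|z-t|<1/q$.

\emph{What a small bias requires.} Let $T$ be the first coordinate of $\breve\theta$, and let $\beta$ be the supremum of its absolute bias over both models and all $|\theta_0|\le1$. Let $\mathbf X$ be the observed sample, and set
\[
\Upsilon(\mathbf X)=\E_{G_0}[T\mid\mathbf X]-\E_{G_1}[T\mid\mathbf X].
\]
Write $\E_\mu$ for the expectation under $\mathbf X\sim\mathcal N(\mu,I)^{\otimes n}$, and let $|\mu|\le1/2$. This law arises in model $0$ at the parameter $\mu$. In model $1$ it arises at a solution $\theta$ of $\theta+\varepsilon h(\theta)\mathbf e_1=\mu$. Such a solution exists by the intermediate value theorem, and $|\theta-\mu|\le\varepsilon\le1/2$. Since $\mu_1-\theta_1=\varepsilon h(\theta)$, \eqref{eq:lip} gives
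\begin{equation}\label{eq:need}
|\E_\mu\Upsilon-\varepsilon h(\mu)|\le2\beta+\varepsilon a^j.
\end{equation}

\emph{What the budget allows.} The Kullback--Leibler divergence between the two laws of one seed is $2n\varepsilon^2$. Given $\mathbf X$, Wald's identity bounds the divergence between the two joint laws of the external variable and the stopped sequence of seeds by $2n\varepsilon^2N$. For densities $q_0$ and $q_1$, the Cauchy--Schwarz inequality gives
\[
\Big(\int T(q_0-q_1)\Big)^2\le2\int T^2(q_0+q_1)\int(\sqrt{q_0}-\sqrt{q_1})^2,
\]
and the last integral is at most the divergence. We have $\E T^2\le2N+2\le3N$ in both models. Therefore
\begin{equation}\label{eq:allow}
\E_\mu\Upsilon^2\le24\,\varepsilon^2N^3\qquad\text{for }|\mu|\le1/2.
\end{equation}

\emph{Comparison.} Draw $\mu\sim\mathcal N(0,aI/n)$ and then $\mathbf X\sim\mathcal N(\mu,I)^{\otimes n}$. Let $h_0(\mu)=h(\mu)\mathbf 1\{|\mu|\le1/2\}$. The variable $b^2|\mu|^2$ is distributed as $(\chi^2_1+\chi^2_{p-1})/(p+j)$. The independent events $\{j\le\chi_1^2\le2j\}$ and $\{(p-1)/4\le\chi^2_{p-1}\le4(p-1)\}$ have probabilities at least $ce^{-j}$ and $c$. On their intersection $b|\mu|\in[1/2,2]$, so that $|\mu|\le1/2$ and $\sin(b|\mu|)\ge1/3$. The direction of $\mu$ is uniform and independent of its length. Hence
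\begin{equation}\label{eq:mass}
\E h_0(\mu)^2\ge ce^{-j}9^{-j}/(pj)\ge e^{-C_2j},
\end{equation}
where $C_2$ does not depend on $a$.

Let $\bar h=\E[h_0(\mu)\mid\mathbf X]$ and $\varpi=\Pr(|\mu|\le1/2\mid\mathbf X)$, so that $|\bar h|\le\varpi$. The function $h_0$ is a radial function times a spherical harmonic of degree $j$. It is thus orthogonal, under the law of $\mu$, to all polynomials of degree less than $j$. The vector $\mu$ and the sufficient statistic $\bar X$ are jointly Gaussian, with coordinatewise squared correlation $a/(1+a)$. By Mehler's formula, conditioning on $\bar X$ multiplies the norm of the Hermite component of degree $l$ by $\{a/(1+a)\}^{l/2}$, and these components remain orthogonal. Hence $\E\bar h^2\le a^j$. For small $a$ we also have $\Pr(|\mu|>1/2)\le2^{p/2}e^{-n/(16a)}\le a^n\le a^j$. Therefore
\[
\E[\bar h^2/\varpi]\le2\E\bar h^2+\tfrac12\Pr(\varpi<1/2)\le2a^j+\Pr(|\mu|>1/2)\le3a^j.
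\]
By the Cauchy--Schwarz inequality and \eqref{eq:allow},
\[
\E[h_0(\mu)\Upsilon]=\E[\bar h\Upsilon]\le\big(\E[\varpi\Upsilon^2]\;\E[\bar h^2/\varpi]\big)^{1/2}\le9\varepsilon(e^3a)^{j/2}.
\]
On the other hand, \eqref{eq:need} and \eqref{eq:mass} give $\E[h_0(\mu)\Upsilon]\ge\varepsilon e^{-C_2j}-2\beta-\varepsilon a^j$. Fix $a$ so small that $a^j+9(e^3a)^{j/2}\le e^{-C_2j}/2$ for all $j\ge2$. Then
\[
\beta\ge\varepsilon e^{-C_2j}/4\ge e^{-Cjb}.
\]
Since $jb\le2\kappa/\sqrt a$, the theorem follows. \qed

\begin{thebibliography}{99}
\small
\bibitem[Asi et al.(2021)]{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.
\bibitem[Beskos et al.(2006)]{BPRF} A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B}, 68, 2006.
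\bibitem[Blanchet and Glynn(2015)]{BG} J. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proc. Winter Simulation Conference}, 2015.
\bibitem[Cai and Low(2011)]{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem[Chang and Kuchibhotla(2026)]{CK} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
\bibitem[Demanet and Townsend(2019)]{DT} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{DSH} A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Firth(1993)]{Firth} D. Firth. Bias reduction of maximum likelihood estimates. \emph{Biometrika}, 80, 1993.
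\bibitem[Gouri\'eroux et al.(1993)]{GMR} C. Gouri\'eroux, A. Monfort and E. Renault. Indirect inference. \emph{J. Appl. Econometrics}, 8, 1993.
\bibitem[Guerrier et al.(2018)]{G18} S. Guerrier, M. Karemera, S. Orso and M.-P. Victoria-Feser. On the properties of simulation-based estimators in high dimensions. arXiv:1810.04443, 2018.
\bibitem[Guerrier et al.(2019)]{G19} S. Guerrier, E. Dupuis-Lozeron, Y. Ma and M.-P. Victoria-Feser. Simulation-based bias correction methods for complex models. \emph{J. Amer. Statist. Assoc.}, 114, 2019.
\bibitem[Guerrier et al.(2020a)]{G20a} S. Guerrier, M. Karemera, S. Orso and M.-P. Victoria-Feser. Asymptotically optimal bias reduction for parametric models. arXiv:2002.08757, 2020.
\bibitem[Guerrier et al.(2020b)]{G20b} S. Guerrier, M. Karemera, S. Orso, M.-P. Victoria-Feser and Y. Zhang. A general approach for simulation-based bias correction in high dimensional settings. arXiv:2010.13687, 2020.
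\bibitem[H\'ajek(1968)]{Hajek} J. H\'ajek. Asymptotic normality of simple linear rank statistics under alternatives. \emph{Ann. Math. Statist.}, 39, 1968.
\bibitem[Koltchinskii(2022)]{K22} V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Koltchinskii and Li(2023)]{KL} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.
\bibitem[Kuk(1995)]{Kuk} A. Y. C. Kuk. Asymptotically unbiased estimation in generalized linear models with random effects. \emph{J. R. Stat. Soc. B}, 57, 1995.
\bibitem[Last and Penrose(2017)]{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[MacKinnon and Smith(1998)]{MS} J. G. MacKinnon and A. A. Smith. Approximate bias correction in econometrics. \emph{J. Econometrics}, 85, 1998.
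\bibitem[Nemirovski and Yudin(1983)]{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Robbins and Monro(1951)]{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem[Stefanski(1989)]{Stef} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18, 1989.
\bibitem[Trefethen(2019)]{Tref} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}, extended edition. SIAM, 2019.
\bibitem[Zhang et al.(2022)]{Z22} Y. Zhang, Y. Ma, S. Orso, M. Karemera, M.-P. Victoria-Feser and S. Guerrier. Just identified indirect inference estimator: accurate inference through bias correction. arXiv:2204.07907, 2022.
\end{thebibliography}

\end{document}
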